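\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Order and Dimension Barriers for Gaussian\\ and Other Learned Whitney Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitney's formula turns any $N$ functions, such as trained Gaussians or a neural partition of unity, into a subcomplex of the de Rham complex. It is shown that stability limits the accuracy of this complex, whatever the functions are. If the complex on the cube in $\R^d$ has a cochain projection of bounded maximum norm, then its error on gradients of quadratics is at least $cN^{-1/d}$. This is the rate of lowest-order edge elements on a uniform mesh. The same barrier holds for $L^2$-bounded projections under a first-order Jackson inequality. The weaker discrete Poincar\'e inequality already excludes exponential convergence, and it forces $N$ to grow faster than any power of $d$ if the error is to vanish. As an application, Gaussian Whitney forms of fixed width on quasi-uniform centers have a spurious Maxwell eigenvalue below $\exp(-cN^{1/d})$. Examples show that, in fixed dimension, the maximum-norm tradeoffs between accuracy and stability are sharp.
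\end{abstract}

\section{Introduction}

Whitney forms \cite{Whitney} are the prototype of a compatible discretization. Their defining formula needs no mesh: any partition of unity produces spaces of differential forms which the exterior derivative maps into one another. This freedom has been used with generalized barycentric coordinates \cite{GRB}, and it underlies a growing family of surrogate models in which the partition of unity is learned \cite{DDWF,Kinch,Shaffer}.

Actor, Gruber, Cyr and Trask \cite{AGCT} propose to generate the forms from trainable Gaussian radial basis functions (GRBFs) and the constant function. Two benefits can be hoped for. Gaussians approximate analytic functions exponentially well, and few of them may suffice in high dimension. The resulting spaces do form a complex, but \cite{AGCT} notes that guarantees are missing for the one-forms.

In finite element exterior calculus, convergence requires approximation together with stability. The latter is expressed by a discrete Poincar\'e inequality or, more strongly, by a bounded cochain projection \cite{AFW}. Both are available for polynomial forms on shape-regular meshes, in every $L^p$ \cite{Licht}. For learned Whitney forms, well-posedness is known for scalar conservation laws \cite{Kinch}. For the recent ReLU$^k$ complexes, which do not use Whitney's formula, exactness is proved and stability is observed numerically \cite{HWX}. We know of no earlier result on how accurate a stable Whitney complex can be when its generators are arbitrary.

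This work shows that neither of the two benefits is compatible with stability, however the generators are trained. The lower bounds concern a fixed finite set of polynomials, so they do not follow from the widths of smoothness classes. They are closer in spirit to Dahlquist's barrier for multistep methods \cite{Dahlquist}. The contributions are:
\begin{itemize}
\item A sharp first-order barrier for Whitney complexes with bounded cochain projections, and its analogue for Whitney forms of any degree;
\item A proof that the discrete Poincar\'e inequality alone rules out exponential convergence and polynomial cost in the dimension;
\item An instability theorem for GRBF Whitney forms with arbitrary means and covariances;
\item Examples which attain the tradeoffs between accuracy and the stability constants.
\end{itemize}

\section{The results at a glance}\label{sec:glance}

Let $\Omega=(-1,1)^d$ with $d\ge2$. Let $\phi_1,\dots,\phi_N$, $N\ge 2$, be any real Lipschitz functions on $\overline\Omega$. The Whitney zero-forms and one-forms are
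\[
V=\spn\{1,\phi_1,\dots,\phi_N\},\qquad W=\spn\bigl\{\{v,w\}:v,w\in V\bigr\},\qquad \{v,w\}=v\,\dd w-w\,\dd v .
\]
This includes the construction of \cite{AGCT} and every Lipschitz partition of unity. Note that $\dd V\subset W$ and $\dd\{v,w\}=2\,\dd v\wedge\dd w$.

The norm $\norm{\cdot}_\infty$ of a form is the essential supremum of the sum of the moduli of its coefficients. The norm $\norm{\cdot}_2$ is the usual one for normalized Lebesgue measure. The corresponding distances are $\dist_\infty$ and $\dist_2$. Accuracy is tested only on the set $Q$ of monomials of degree one or two:
\[
\eps(V)=\max_{q\in Q}\dist_\infty(\dd q,\dd V),\qquad
\eps(W)=\max_{q\in Q}\dist_\infty(\dd q,W)\le \eps(V).
\]
For $p\in\{2,\infty\}$ and constants $P,K\ge2$, the two notions of stability are as follows.
\begin{itemize}
\item[$(\mathrm P_p)$] $\dist_p(\omega,\dd V)\le P\norm{\dd\omega}_p$ for all $\omega\in W$.
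\item[$(\mathrm K_p)$] There are linear projections $\pi^0$ onto $V$ and $\pi^1$ onto $W$, of norm at most $K$ in $L^p$, with $\dd\pi^0=\pi^1\dd$ on $W^{1,p}(\Omega)$. For $p=\infty$, $\pi^0$ need only be defined on $C(\overline\Omega)$.
\end{itemize}
Unless stated otherwise, $C,c>0$ depend only on $d$.

\begin{theorem}[Order barrier]\label{thm:order}
\leavevmode
\begin{itemize}
\item[(a)] If $(\mathrm K_\infty)$ holds, then
\[
\eps(W)\ge K^{-C\log K}\,N^{-1/d}.
\]
\item[(b)] If $(\mathrm K_2)$ holds and $h_2$ is the best constant in $\dist_2(f,V)\le h_2\norm{\dd f}_2$, then
\[
\eps(V)\ge c\,e^{-CKh_2N^{1/d}}\,N^{-1/d}\qquad\text{and}\qquad \eps(V)\ge e^{-CK}N^{-1/d-1/2}.
\]
\end{itemize}
\end{theorem}

Part (a) assumes no locality, positivity or inverse inequality. The first bound in (b) gives first order as soon as $h_2\le CN^{-1/d}$. This is the Jackson inequality of piecewise linear functions on a uniform mesh.

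\begin{theorem}[Spectral and dimension barriers]\label{thm:poincare}
The following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] If $(\mathrm P_\infty)$ holds, then $\eps(V)\ge (PN)^{-C\log N}$.
\item[(b)] Let $k\ge2$ and $2(N+1)\le\sum_{j\le k}\binom dj$. Then
\[
\eps(V)\ge (Pk)^{-C\log k}\ \text{ under }(\mathrm P_\infty),\qquad
\eps(V)\ge (CP)^{-k}\ \text{ under }(\mathrm P_2).
\]
\end{itemize}
\end{theorem}

Thus, if $P$ is bounded and $N$ is polynomial in $d$, the error stays above a positive constant as $d\to\infty$, for either value of $p$. Under $(\mathrm P_\infty)$, an error below $(Pd)^{-C\log d}$ requires $N\ge 2^{d-1}$. Without stability, $O(d^2)$ Gaussians make $\eps(V)$ as small as desired (Section~\ref{sec:gauss}).

\begin{theorem}[Trained Gaussians]\label{thm:gauss}
Let the $\phi_i$ be Gaussians with means $m_i$ and covariances $\Sigma_i$, and let $R\ge2$ bound all $|\Sigma_i^{-1}|$ and $|\Sigma_i^{-1}m_i|$. If $(\mathrm P_2)$ holds, then $\eps(V)\ge (PNR)^{-C\log N}$.
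\end{theorem}

The difficulty is not a lack of approximation power. Since $2g\,\dd x_j=\dd(gx_j)+\{g,x_j\}$, the space $W$ approximates smooth one-forms as well as $V$ approximates smooth functions in $W^{1,\infty}$. The difficulty is that $W$ approximates too many gradients. The product rule gives
\begin{equation}\label{eq:cubic}
\dd(f_1f_2f_3)=\{f_1,f_2f_3\}+\{f_2,f_3f_1\}+\{f_3,f_1f_2\},
\end{equation}
an identity of a kind familiar for signed areas of paths \cite{DLPR}. Suppose that $V$ contains $x_1$ and $x_1^2$, and that every closed form in $W$ lies in $\dd V$. By \eqref{eq:cubic}, $V$ then contains $x_1^3$, and inductively every power of $x_1$, which is impossible. The theorems are quantitative forms of this observation. The sharp order needs a further idea, because each use of \eqref{eq:cubic} loses a factor. It comes from an exact formula for the error on plane waves in terms of the error on quadratics.

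Section~\ref{sec:prelim} derives that formula. Theorem~\ref{thm:order} is proved in Section~\ref{sec:order} and Theorem~\ref{thm:poincare} in Section~\ref{sec:poincare}. Gaussians are treated in Section~\ref{sec:gauss}, sharpness in Section~\ref{sec:examples}, and the scope of the results in Section~\ref{sec:discussion}.

\section{Approximation of Plane Waves}\label{sec:prelim}

Spaces and operators are complexified where needed. Every lower bound below ends with the same standard count.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_D$ be orthogonal vectors of norm at least $\rho$ in a Hilbert space, and let $X$ be a subspace of dimension at most $D/2$. Then some $f_i$ has distance at least $\rho/\sqrt2$ from $X$.
\end{lemma}
\begin{proof}
After normalizing the $f_i$, the squared norms of their projections onto $X$ sum to at most $\dim X$.
\end{proof}

The plane-wave formula also holds for Whitney forms of degree $r\ge1$, defined as in \cite{RB,CR}:
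\[
V_r=\spn\{v_1\cdots v_r:v_i\in V\},\qquad W_r=\spn\{v_1\cdots v_{r-1}\,\omega: v_i\in V,\ \omega\in W\}.
\]
So $V_1=V$ and $W_1=W$. Write $f\equiv g$ when $f-g\in V_r$.

\begin{proposition}\label{prop:wave}
Let $B$ be a bounded linear map from $L^\infty$ one-forms to $C(\overline\Omega)$, or from $L^2$ one-forms to $L^2(\Omega)$. Suppose that $BW_r=0$ and that $B\,\dd q\equiv q$ for all Lipschitz $q$. For $t\in V$, define
\[
Ag=tg-(r+1)B(g\,\dd t).
\]
Then, for any $z\equiv (it)^{r+1}/(r+1)!$,
\begin{equation}\label{eq:wave}
e^{it}\equiv e^{iA}z .
\end{equation}
\end{proposition}
\begin{proof}
For $v=v_1\cdots v_r$ with $v_l\in V$,
\[
\dd(tv)-(r+1)v\,\dd t=\sum_{l=1}^r\Bigl(\prod_{m\ne l}v_m\Bigr)\{t,v_l\}\in W_r .
\]
Applying $B$ gives $Av\equiv0$. Hence $A$ preserves $V_r$ and acts boundedly on the quotient by this closed subspace. Next, $B(t^k\,\dd t)\equiv t^{k+1}/(k+1)$, so
\[
At^k\equiv\frac{k-r}{k+1}\,t^{k+1}.
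\]
With $a_n=t^{n+r+1}/(n+r+1)!$ this reads $Aa_n\equiv(n+1)a_{n+1}$, and therefore $a_n\equiv A^na_0/n!$. Since $1,t,\dots,t^r\in V_r$, we obtain $e^{it}\equiv\sum_{n\ge0} i^{n+r+1}a_n\equiv e^{iA}(i^{r+1}a_0)$.
\end{proof}

Multiplication by $e^{it}$ is an isometry. Stability will provide a map $B$ whose norm is comparable to the resolution of $V$. The operator $e^{iA}$ then stays bounded up to the highest frequencies that $V$ resolves.

\section{The Order Barrier}\label{sec:order}

\subsection{The maximum norm}

View $\overline\Omega$ as a subset of the torus $\mathbb T=(\R/4\mathbb Z)^d$, and define the resolution $h$ of $V$ by
\[
h^2=\sup\{\dist_\infty(f,V): f\in C^2(\mathbb T),\ \norm{f}_{C^2}\le1\}.
\]

\begin{lemma}\label{lem:S}
We have $cN^{-1/d}\le h\le1$. There is a linear map $S$ from $L^\infty$ one-forms to $C(\overline\Omega)$, of norm at most $C$, such that $S\,\dd q-q$ is constant for Lipschitz $q$ and $\dist_\infty(S\omega,V)\le Ch\norm{\omega}_\infty$.
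\end{lemma}
\begin{proof}
Clearly $h\le1$. Place $N+2$ disjoint bumps in $\Omega$, each equal to $1$ at its center and of $C^2$ norm at most $CN^{2/d}$. Some nonzero real combination of the evaluations at the centers annihilates $V$. The sum of the bumps, taken with the signs of this combination, has distance at least $1$ from $V$. This bounds $h$ from below.

Extend $\omega$ to $\tilde\omega$ on $\mathbb T$ by pulling it back under the reflections in the faces of $\Omega$. Put $S\omega=-\int_0^\infty e^{s\Delta}\operatorname{div}\tilde\omega\,\dd s$. If $\omega=\dd q$, this is the even extension of $q$ minus its mean. The heat kernel satisfies
\[
\norm{\nabla^ke^{s\Delta}\operatorname{div}\tilde\omega}_\infty\le Cs^{-(k+1)/2}e^{-s}\norm{\omega}_\infty,\qquad k=0,1,2.
\]
So the integral over $s<h^2$ is at most $Ch\norm\omega_\infty$, and the rest has $C^2$ norm at most $Ch^{-1}\norm\omega_\infty$. The definition of $h$ finishes the proof.
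\end{proof}

Assume $(\mathrm K_\infty)$, and write $\eps=\eps(W)$, $E=I-\pi^0$ and $B=ES(I-\pi^1)$. Since $\norm{Ef}_\infty\le(1+K)\dist_\infty(f,V)$ and $(I-\pi^1)\dd q=\dd Eq$,
\begin{equation}\label{eq:B}
BW=0,\qquad B\,\dd q=Eq,\qquad \norm B\le CK^2h .
\end{equation}
In particular, $\norm{Eq}_\infty\le CK^2h\eps$ for $q\in Q$.

Let $\mathcal T_\lambda$ be the space of finite combinations of the $e^{i\xi\cdot x}$ with $\xi\in[-\lambda,\lambda]^d$. Norms of its elements and of their derivatives are taken over $\R^d$. Put
\[
\delta(\lambda)=\sup\{\norm{EF}_\infty:F\in\mathcal T_\lambda,\ \norm F_\infty\le1\},\qquad \lambda_0=(K^3h)^{-1}.
\]

\begin{lemma}\label{lem:low}
For $F\in\mathcal T_{\lambda_0}$, we have $\norm{EF}_\infty\le CK^5h\eps\,(\norm{\nabla F}_\infty+\norm{\nabla^2F}_\infty)$. Consequently $\delta(\lambda_0)\le CK^5\eps/h$.
\end{lemma}
\begin{proof}
Let $u_j=\pi^0x_j$ and $z_{kl}=E(u_ku_l)$. Then $\norm{u_j}_\infty,\norm{\dd u_j}_\infty\le K$. Writing $z_{kl}=E(x_kx_l)+E(u_ku_l-x_kx_l)$, we get
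\[
\norm{u_j-x_j}_\infty\le CK^2h\eps,\qquad \norm{z_{kl}}_\infty\le CK^4h\eps .
\]
The operators $B_jg=B(g\,\dd u_j)$ act on $C(\overline\Omega)$ with norm at most $\kappa=CK^3h$. By the Riesz representation theorem, $B_jg(x)=\int g(y)\,\mu_j(x,\dd y)$ with measures of total variation at most $\kappa$.

Apply Proposition~\ref{prop:wave} with $r=1$, $t=\xi\cdot u$ and $z=\frac12\sum_{k,l}(i\xi_k)(i\xi_l)z_{kl}$. Here $A=t-2\sum_j\xi_jB_j$, and the Dyson expansion is
\[
e^{iA}z=\sum_{n\ge0}(-2)^n\sum_{j_1,\dots,j_n}(i\xi_{j_1})\cdots(i\xi_{j_n})\int_{\Delta_n}e^{is_0t}B_{j_1}e^{is_1t}\cdots B_{j_n}e^{is_nt}z\,\dd s ,
\]
where $\Delta_n=\{s_m\ge0,\ s_0+\dots+s_n=1\}$ has measure $1/n!$. We sum against the coefficients of $F$ before estimating, as in the theory of multiple operator integrals \cite{Peller}. This shows that $F\circ u$ is congruent modulo $V$ to the function whose value at $y_0$ is
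\[
\frac12\sum_{n\ge0}(-2)^n\sum_{j_1,\dots,j_n,k,l}\int_{\Delta_n}\int\!\cdots\!\int
(\partial_{j_1}\cdots\partial_{j_n}\partial_k\partial_lF)\Bigl(\sum_{m=0}^ns_mu(y_m)\Bigr)\,z_{kl}(y_n)\prod_{m=1}^n\mu_{j_m}(y_{m-1},\dd y_m)\,\dd s ,
\]
the integration in $y_n$ being done first. By Bernstein's inequality, each $\partial_{j_m}$ costs a factor at most $\lambda_0$. The expression is therefore bounded by
\[
Ce^{2d\kappa\lambda_0}\norm{\nabla^2F}_\infty\max_{k,l}\norm{z_{kl}}_\infty\le CK^4h\eps\norm{\nabla^2F}_\infty .
\]
Also $\norm{F\circ u-F}_\infty\le CK^2h\eps\norm{\nabla F}_\infty$ on $\Omega$. Applying $E$ proves the first claim. The second follows from Bernstein's inequality, $\lambda_0\le1/h$ and $h\le1$.
\end{proof}

The remaining range of frequencies, from $\lambda_0$ to a multiple of $1/h$, is covered with \eqref{eq:cubic}.

\begin{lemma}\label{lem:double}
For every $\lambda>0$, $\ \delta(5\lambda/4)\le CK^3(1+h\lambda)\,\delta(\lambda)$.
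\end{lemma}
\begin{proof}
Let $f,g\in\mathcal T_\lambda$, $v=\pi^0f$ and $w=\pi^0g$. Then
\[
\{f,g\}-\{v,w\}=\dd(v\,Eg-g\,Ef)+2Ef\,\dd g-2Eg\,\dd v .
\]
We have $\norm v_\infty\le CK\norm f_\infty$ and $\norm{\dd v}_\infty=\norm{\pi^1\dd f}_\infty\le CK\lambda\norm f_\infty$. Hence \eqref{eq:B} gives
\begin{equation}\label{eq:bracket}
\norm{B\{f,g\}}_\infty\le CK^3(1+h\lambda)\,\delta(\lambda)\norm f_\infty\norm g_\infty .
\end{equation}
Let $F\in\mathcal T_{5\lambda/4}$. Using dilates of fixed smooth compactly supported Fourier multipliers, write $F=\sum_{\sigma\in\{\pm1\}^d}F_\sigma$, where $\norm{F_\sigma}_\infty\le C\norm F_\infty$ and the frequencies of $F_\sigma$ satisfy $-\lambda/2\le\sigma_j\xi_j\le5\lambda/4$. With $\chi=e^{i\lambda\sigma\cdot x/4}$, identity \eqref{eq:cubic} gives
\[
\dd F_\sigma=2\{\chi,\chi^{-1}F_\sigma\}+\{\chi^{-2}F_\sigma,\chi^2\}.
\]
All four arguments lie in $\mathcal T_\lambda$. Since $EF_\sigma=B\,\dd F_\sigma$, the claim follows from \eqref{eq:bracket}.
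\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
Let $\Lambda=L/h$, where $L=L(d)\ge1$ is chosen below. As $\Lambda/\lambda_0=LK^3$, Lemma~\ref{lem:low} and $O(\log K)$ applications of Lemma~\ref{lem:double} give $\delta(\Lambda)\le K^{C\log K}\eps/h$.

Fix an even Schwartz kernel with integral $1$ and spectrum in $[-1,1]^d$. For $\norm f_{C^2(\mathbb T)}\le1$, let $f_\lambda\in\mathcal T_\lambda$ be the convolution of $f$ with this kernel at scale $1/\lambda$. Then $\norm{f-f_\lambda}_\infty\le C_0\lambda^{-2}$ and $\norm{f_\lambda}_{C^2}\le C_0$, with $C_0$ independent of $L$. Split
\[
f=(f-f_\Lambda)+(f_\Lambda-f_{\lambda_0})+f_{\lambda_0}
\]
and take the supremum of $\dist_\infty(f,V)$ over $f$. This yields
\[
h^2\le C_0L^{-2}h^2+2C_0\lambda_0^{-2}\delta(\Lambda)+CK^5h\eps\le C_0L^{-2}h^2+K^{C\log K}h\eps .
\]
Choosing $L^2\ge2C_0$ gives $\eps\ge K^{-C\log K}h$, and Lemma~\ref{lem:S} concludes the proof.
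\end{proof}

\subsection{The $L^2$ norm and forms of higher degree}

Here constants may also depend on $r$.

\begin{theorem}\label{thm:L2}
Let $r\ge1$ and $n=\dim V_r$. Suppose that, for all $q\in H^1(\Omega)$,
\[
\dist_2(\dd q,\dd V_r)\le K\dist_2(\dd q,W_r),\qquad \dist_2(q,V_r)\le h_2\norm{\dd q}_2 .
\]
Let $u_1,\dots,u_d\in V$ satisfy $\norm{\dd(u_j-x_j)}_\infty\le\frac12$. Then
\[
\max_{|\alpha|=r+1}\dist_2(\dd u^\alpha,W_r)\ge c\,e^{-CKh_2n^{1/d}}\,n^{-r/d}.
\]
\end{theorem}

If $V$ contains the linear functions, one may take $u=x$. The theorem then says that stable Whitney forms of degree $r$ with $h_2\le Cn^{-1/d}$ have order at most $r$, whatever the generators.

\begin{proof}
Let $E$ now be the orthogonal projection of $L^2(\Omega)$ onto $V_r^\perp$. For $q\in H^1(\Omega)$ and $\omega\in W_r$, the hypotheses give
\begin{equation}\label{eq:B2}
\norm{Eq}_2\le h_2\dist_2(\dd q,\dd V_r)\le Kh_2\norm{\dd q+\omega}_2 .
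\end{equation}
So $B(\dd q+\omega)=Eq$ is well defined, and it extends to all $L^2$ one-forms with norm at most $Kh_2$.

Adding constants to $u$ changes $u^\alpha$ by an element of $V_r$, so we may assume $u(0)=0$. For $t=\xi\cdot u$, the operator $A$ of Proposition~\ref{prop:wave} is self-adjoint up to a perturbation of norm at most $CKh_2|\xi|$. With $\eta=\max_{|\alpha|=r+1}\norm{Eu^\alpha}_2$, formula \eqref{eq:wave} gives
\begin{equation}\label{eq:wave2}
\dist_2(e^{i\xi\cdot u},V_r)\le C\eta\,|\xi|^{r+1}e^{CKh_2|\xi|}.
\end{equation}
The map $u-x$ is $\frac12$-Lipschitz for the maximum norm of $\R^d$. Hence $u$ is bi-Lipschitz, and by the contraction principle its image contains $[-\frac12,\frac12]^d$. The waves $e^{i\xi\cdot y}$ with $\xi\in2\pi\mathbb Z^d$ are orthonormal on this cube. By Lemma~\ref{lem:count} and a change of variables, the left side of \eqref{eq:wave2} is at least $c$ for some $|\xi|\le Cn^{1/d}$.

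Put $\tau=Kh_2n^{1/d}$. We have shown that $\eta\ge ce^{-C\tau}n^{-(r+1)/d}$. By \eqref{eq:B2}, the maximum in the theorem is at least $\eta/(Kh_2)=\eta\, n^{1/d}/\tau$, and $1/\tau\ge e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Since $(I-\pi^1)\dd q=\dd(q-\pi^0q)$, the first hypothesis of Theorem~\ref{thm:L2} holds for $r=1$ with constant $1+K$. We may assume $\eps(V)\le\frac12$. Choose $u_j\in V$ with $u_j(0)=0$ and $\norm{\dd(u_j-x_j)}_\infty\le\eps(V)$. Then $\dist_2(\dd(u_ju_k),\dd V)\le C\eps(V)$, and the first bound follows.

For the second, \eqref{eq:B2} gives $\eta\le Ch_2\eps(V)$. Composing $u-x$ with the nearest-point projection onto $\overline\Omega$ extends $u$ to a bi-Lipschitz map of $\R^d$ which moves each coordinate by at most $\frac12$. Extend a mean-zero $f\in H^1(\Omega)$ to a function supported in $(-2,2)^d$, and compose with $u^{-1}$. This writes $f=F\circ u$ on $\Omega$, with $F$ $2\pi$-periodic and $\norm F_{H^1}\le C\norm{\dd f}_2$. Truncate the Fourier series of $F$ at $|\xi|\le\lambda$, and use \eqref{eq:wave2} and the Cauchy--Schwarz inequality. The result is
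\[
h_2\le C_0\lambda^{-1}+C\eta\,\lambda^{1+d/2}e^{CKh_2\lambda}.
\]
Taking $\lambda=2C_0/h_2$ gives $\eps(V)\ge e^{-CK}h_2^{1+d/2}$. Finally, Lemma~\ref{lem:count} applied to trigonometric monomials gives $h_2\ge cN^{-1/d}$.
\end{proof}

\section{Barriers from the Poincar\'e Inequality}\label{sec:poincare}

All constants in this section are absolute. On the cube, $\norm{f-f(0)}_\infty\le\norm{\dd f}_\infty$, and $\norm{f}_2\le\norm{\dd f}_2$ when $f$ has mean zero.

Let $T_m$ be the Chebyshev polynomials. Let $\mathcal C_n$ be the set of products $\prod_lT_{m_l}(x_{j_l})$ with $\sum_l m_l\le n$, where variables may repeat. Each $f\in\mathcal C_n$ satisfies $\norm f_\infty\le1$ and $\norm{\dd f}_\infty\le n^2$. Put
\[
\delta_n=\max_{f\in\mathcal C_n}\dist_\infty(\dd f,\dd V)\le n^2 .
\]

\begin{lemma}\label{lem:cheb}
Under $(\mathrm P_\infty)$, we have $\delta_n\le(Pn)^{C\log n}\eps(V)$ for all $n\ge2$.
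\end{lemma}
\begin{proof}
Clearly $\delta_2\le2\eps(V)$. It suffices to show that $\delta_n\le CPn^2\delta_m$ for $n\ge3$, where $m=\lfloor5n/6\rfloor$.

Call a factor large if its degree exceeds $\max(1,n/6)$. A member of $\mathcal C_n$ has at most six large factors. Split each of them by
\[
T_l=2T_{\lceil l/2\rceil}T_{\lfloor l/2\rfloor}-T_{l\bmod2}.
\]
After four rounds no large factor remains. Thus every member of $\mathcal C_n$ is a combination of members without large factors, and the absolute values of the coefficients sum to at most $C$.

If such a member has degree at most $5n/6$, it lies in $\mathcal C_m$. Otherwise, collect factors into $f_1$ until its degree first reaches $n/6$, do the same for $f_2$, and let $f_3$ be the rest. For $n\ge6$, both $f_1$ and $f_2$ have degree below $n/3$. For $3\le n<6$ they have degree $1$, and the total degree is $n$. In both cases $f_3$ has degree at least $n/6$. So all arguments on the right of \eqref{eq:cubic} lie in $\mathcal C_m$.

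Replace each argument $g$ by some $v\in V$ with $\norm{g-v}_\infty,\norm{\dd(g-v)}_\infty\le\delta_m$. Then $\norm v_\infty+\norm{\dd v}_\infty\le Cn^2$. The resulting form $\omega\in W$ satisfies
\[
\norm{\omega-\dd(f_1f_2f_3)}_\infty+\norm{\dd\omega}_\infty\le Cn^2\delta_m ,
\]
because the derivative of a bracket involves only first derivatives of its arguments and $\dd(f_1f_2f_3)$ is closed. Applying $(\mathrm P_\infty)$ to $\omega$ proves the recursion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
(a) The functions $T_l(x_1)$, $0\le l\le2N+1$, are orthogonal for the Chebyshev probability measure on the $x_1$-axis, with norms at least $1/\sqrt2$. Lemma~\ref{lem:count} gives $\delta_{2N+1}\ge\frac12$, and Lemma~\ref{lem:cheb} applies.

(b) The multilinear monomials of degree at most $k$ are orthonormal for the uniform measure on the vertices of the cube. So $\delta_k\ge1/\sqrt2$, and Lemma~\ref{lem:cheb} gives the bound under $(\mathrm P_\infty)$.

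Now assume $(\mathrm P_2)$. Let $e_l$ be the largest value of $\dist_2(\dd b,\dd V)$ over multilinear monomials $b$ of degree at most $l$, so that $e_2\le\eps(V)\le2$. Write a multilinear monomial of degree $l\ge3$ as $x_i\cdot x_j\cdot g$ and apply \eqref{eq:cubic}. Up to sign, each bracket is $\{a,b\}$ with $a\in Q$ and $b$ multilinear of degree less than $l$. Choose $u,v\in V$ with
\[
\norm{a-u}_\infty,\ \norm{\dd(a-u)}_\infty\le\eps(V),\qquad \norm{b-v}_2,\ \norm{\dd(b-v)}_2\le e_{l-1}.
\]
Then $\{a,b\}-\{u,v\}=\{a-u,b\}+\{u,b-v\}$. This form and its derivative have $L^2$ norm at most $C(l\eps(V)+e_{l-1})$. By $(\mathrm P_2)$, $e_l\le CP(l\eps(V)+e_{l-1})$, and hence $e_k\le(CP)^k\eps(V)$. The multilinear monomials of degree at most $k$ are orthogonal in $L^2(\Omega)$ with norms at least $3^{-k/2}$. So Lemma~\ref{lem:count} gives $e_k\ge3^{-k/2}/\sqrt2$.
\end{proof}

\section{An Illustration: Gaussian Whitney Forms}\label{sec:gauss}

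Very few Gaussians are needed for accuracy alone. For $q\in Q\cup\{0\}$ and $\tau>0$, the function $\phi=\exp(-\tau(2|x|^2+q))$ is a multiple of a Gaussian density, and $(1-\phi)/\tau\to2|x|^2+q$ in $C^1(\overline\Omega)$ as $\tau\to0$. So $d(d+3)/2+1$ Gaussians make $\eps(V)$ arbitrarily small. The cost in Theorem~\ref{thm:poincare}(b) is due entirely to stability.

For Gaussians the two Poincar\'e inequalities can be compared, even when means and covariances nearly coincide. The following inverse inequality is proved in Appendix~A.

\begin{lemma}\label{lem:inverse}
For Gaussians as in Theorem~\ref{thm:gauss}, $\norm\omega_\infty\le(NR)^C\norm\omega_2$ for all $\omega\in W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Since $\dd V\subset W$, Lemma~\ref{lem:inverse} and $(\mathrm P_2)$ give
\[
\dist_\infty(\omega,\dd V)\le(NR)^CP\norm{\dd\omega}_\infty\qquad(\omega\in W).
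\]
Now apply Theorem~\ref{thm:poincare}(a).
\end{proof}

The smallest discrete Maxwell eigenvalue, after the discrete gradients are removed, is
\[
\mu=\inf\bigl\{\norm{\dd\omega}_2^2/\norm\omega_2^2:\ 0\ne\omega\in W,\ \omega\perp\dd V\bigr\}.
\]
Its continuous counterpart is a positive constant. The next result concerns the classical GRBF setting, from which \cite{AGCT} takes its exponential rates.

\begin{corollary}\label{cor:spurious}
Fix $\sigma,a>0$. Let all covariances equal $\sigma^2I$, and let the means lie in $\Omega$ with fill distance at most $aN^{-1/d}$. Then $\mu\le\exp(-cN^{1/d})$ for all large $N$, where $c=c(d,\sigma,a)>0$.
\end{corollary}
\begin{proof}
Constants may depend on $\sigma$ and $a$. Let $G=e^{-|x|^2/2\sigma^2}$. The native space $\mathcal N$ of the kernel on $\R^d$ has the orthonormal basis $G(x)(x/\sigma)^\alpha/\sqrt{\alpha!}$. For $q\in Q$, put
\[
f=q\,G\sum_{|\beta|\le N}\frac{(x/\sigma)^{2\beta}}{2^{|\beta|}\beta!}.
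\]
The sum is a Taylor polynomial of $1/G$, so $\norm{f-q}_{C^1(\overline\Omega)}\le C^N/N!$. Since $(2\beta)!\le4^{|\beta|}\beta!^2$, we also have $\norm f_{\mathcal N}\le N^C$.

On a cube, the Gaussian interpolant $v$ of $f$ at points of sufficiently small fill distance $\ell$ satisfies $\norm{f-v}_\infty\le e^{c(\log\ell)/\ell}\norm f_{\mathcal N}$ \cite[Theorem 11.22]{Wendland}. Interpolation is an orthogonal projection in $\mathcal N$, so $\norm{f-v}_{C^2}\le C\norm f_{\mathcal N}$. The Landau--Kolmogorov inequality then gives
\[
\eps(V)\le\exp(-cN^{1/d}\log N).
\]
If $\mu>0$, then $(\mathrm P_2)$ holds with $P=\max(2,\mu^{-1/2})$. Theorem~\ref{thm:gauss} gives $\log(PNR)\ge cN^{1/d}$, and $R$ is independent of $N$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Hat functions}

Let the generators be the hat functions of a uniform simplicial mesh. Then $W$ is the lowest-order edge element space. Condition $(\mathrm K_p)$ holds uniformly in $N$ for both values of $p$ \cite{Licht}, and $\eps(V)+h_2\le CN^{-1/d}$. So the rate $N^{-1/d}$ in Theorem~\ref{thm:order} is attained. The standard forms of degree $r$ attain the rate in Theorem~\ref{thm:L2}.

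\subsection{Perturbed polynomials}

The logarithms in the exponents are also necessary.

\begin{proposition}\label{prop:sharp}
Let $n\ge4$, $N=(n+1)^d-1$ and $\Gamma\ge N$. There are $N$ generators which satisfy $(\mathrm P_\infty)$ and $(\mathrm K_\infty)$ with $P=K=N^C\Gamma$, and for which $\eps(V)\le\Gamma^{1-\log_2n}$.
\end{proposition}

Here $\eps(V)\le(PN)^{-c\log N}$, so Theorem~\ref{thm:poincare}(a) is sharp for all $P\ge N^{C}$, up to the constant in the exponent. The choice $\Gamma=N$ shows that $K^{-C\log K}$ in Theorem~\ref{thm:order}(a) cannot be replaced by $K^{-o(\log K)}$.

\begin{proof}
\emph{Construction.} Write $T_\alpha=\prod_jT_{\alpha_j}(x_j)$, and in this proof let $|\alpha|=\max_j\alpha_j$. Divide $\Omega$ into $(16dn^2)^d$ equal cubic cells. By Markov's inequality, a polynomial of degree at most $2n$ in each variable reaches at least half of its maximum modulus on any set which meets every cell.

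Subdivide each cell into $N^d$ equal subcubes, and assign a different one to each $\alpha$ with $0<|\alpha|\le n$. On each subcube assigned to $\alpha$, let $\zeta_\alpha$ be the distance to the boundary of that subcube, and let $\zeta_\alpha=0$ elsewhere. Define
\[
\phi_\alpha=T_\alpha+\eps_\alpha\zeta_\alpha,\qquad \eps_\alpha=(|\alpha|/n)^{\log_2\Gamma}.
\]
Then $\eps(V)\le(2/n)^{\log_2\Gamma}=\Gamma^{1-\log_2n}$.

\emph{The Poincar\'e inequality.} Modulo $\dd V$, a form in $W$ is $\omega=\sum c_{\alpha\beta}\phi_\alpha\,\dd\phi_\beta$ with $c_{\alpha\beta}=-c_{\beta\alpha}$. Put
\[
M=\norm{\dd\omega}_\infty,\qquad \omega_0=\sum_{\alpha,\beta} c_{\alpha\beta}T_\alpha\,\dd T_\beta,\qquad p_\beta=\sum_\alpha c_{\alpha\beta}T_\alpha .
\]
On unassigned subcubes $\dd\omega=\dd\omega_0$, so $\norm{\dd\omega_0}_\infty\le CM$. For all $\beta$ and $j$, each cell contains an open set on which $\dd\zeta_\beta=\dd x_j$. There,
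\[
\dd\omega=\dd\omega_0+2\eps_\beta\,\dd p_\beta\wedge\dd x_j .
\]
Since $d\ge2$, this gives $\eps_\beta\norm{\dd p_\beta}_\infty\le CM$. Taking Chebyshev coefficients and using antisymmetry,
\begin{equation}\label{eq:coef}
\max(\eps_\alpha,\eps_\beta)\,|c_{\alpha\beta}|\le CM .
\end{equation}
Hence $\norm{\omega-\omega_0}_\infty\le N^CM$. The radial homotopy formula gives $\norm{\omega_0-\dd q}_\infty\le CM$, where
\[
q=\sum_{\alpha,\beta} c_{\alpha\beta}q_{\alpha\beta},\qquad q_{\alpha\beta}(x)=\int_0^1T_\alpha(sx)\,x\cdot(\nabla T_\beta)(sx)\,\dd s .
\]
Each $q_{\alpha\beta}$ is a combination of the $T_\gamma$ with $|\gamma|\le|\alpha|+|\beta|$, with coefficients at most $N^C$. For such $\gamma$,
\[
\dist_\infty(\dd T_\gamma,\dd V)\le N^C(|\gamma|/n)^{\log_2\Gamma}\le N^C\Gamma\max(\eps_\alpha,\eps_\beta).
\]
The first inequality uses the approximant $\phi_\gamma$ if $0<|\gamma|\le n$, and zero otherwise. With \eqref{eq:coef}, we obtain $\dist_\infty(\omega,\dd V)\le N^C\Gamma M$.

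\emph{The cochain projection.} The generators are polynomials of degree at most $dn$ on convex pieces of inradius at least $N^{-C}$. By Markov's inequality, $\norm{\dd v}_\infty\le N^C\norm v_\infty$ on $V$. For the same reason, if $\omega\in W$, some coefficient of $\dd\omega$ has constant sign and modulus at least $c\norm{\dd\omega}_\infty$ on a ball of radius $N^{-C}$. Integrating by parts against a bump on this ball gives $\norm{\dd\omega}_\infty\le N^C\dist_\infty(\omega,\mathcal G)$, where $\mathcal G=\dd W^{1,\infty}(\Omega)$.

By Auerbach's lemma there is a projection $\pi^0$ onto $V$ of norm at most $N+1$. With $S$ from Lemma~\ref{lem:S}, the map $\Pi=\dd\pi^0S$ is a projection onto $\dd V$ of norm at most $N^C$, and $\Pi\dd=\dd\pi^0$. For $z\in Z=W\cap\ker\Pi$, the preceding estimates give
\[
\norm z_\infty\le N^C\dist_\infty(z,\dd V)\le N^C\Gamma\dist_\infty(z,\mathcal G).
\]
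Auerbach's lemma and the Hahn--Banach theorem now provide a projection $\Pi'$ onto $Z$ which vanishes on $\mathcal G$ and has norm at most $N^C\Gamma$. Take $\pi^1=\Pi+\Pi'$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

Whitney's formula produces a complex from any generators, but the products in it tie stability to low accuracy. Training cannot remove this link. A learned complex which is to be stable and spectrally accurate, or stable and cheap in high dimension, needs a different rule for its one-forms. Spline complexes \cite{BRSV} and the complexes of \cite{HWX} use such rules and are not subject to these barriers.

The results concern problems involving the curl, such as Maxwell's equations and the Hodge Laplacian on one-forms. Scalar problems which use only the inclusion $\dd V\subset W$, including the mixed example of \cite{AGCT} and the models of \cite{Kinch}, are unaffected. A surrogate adapted to a narrow family of solutions may also be stable if it does not approximate quadratics. All norms here are taken over $\Omega$, so the further effect of whole-space quadrature is not analyzed.

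Two questions remain open. Under $(\mathrm K_2)$ without the Jackson inequality, the bound proved is $N^{-1/d-1/2}$, and we do not know whether it can be raised to $N^{-1/d}$. Under a uniform Poincar\'e inequality alone, we do not know which algebraic orders can occur.

\section*{Appendix A: The Omitted Proof}

The argument uses the classical Frobenius factorization of a differential operator. Wronskians were applied to sums of this type in \cite{VPT}.

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Fix $x,y\in\overline\Omega$, and let $f(t)$ be one coefficient of $\omega$ at the point $x+t(y-x)$. Then $f$ is entire. It lies in the span of $m\le2N^2$ linearly independent functions $g_l=t^{a_l}e^{q_l(t)}$, where $a_l\in\{0,1\}$, $\deg q_l\le2$, and $|q_l'|\le CR$ for $|t|\le6$. Let $M(s)=\max_{|t|\le s}|f|$ and $M_0=\max_{[0,1]}|f|$.

The Wronskian of $g_1,\dots,g_j$ is $w_j=p_je^{q_1+\dots+q_j}$, where $p_j$ is a nonzero polynomial of degree at most $m^2$. With $w_0=1$, put
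\[
r_j=\frac{w_j'}{w_j}-\frac{w_{j-1}'}{w_{j-1}},\qquad f_0=f,\qquad f_j=f_{j-1}'-r_jf_{j-1}.
\]
By the Frobenius factorization, $w_jf_j$ is the Wronskian of $g_1,\dots,g_j,f$. Hence $f_m=0$.

The $p_j$ have at most $m^3$ zeros in total. With $\rho=1/(10m^3)$, we can therefore choose $a\in[0,1]$ and $b\in[4,5]$ such that the line $\operatorname{Re}t=a$ and the circle $|t|=b$ stay at distance at least $2\rho$ from these zeros. Consider the path which runs vertically from $a$ to the circle and then around it. Within distance $\rho$ of this path, $|r_j|\le\Lambda:=C(R+m^5)$.

Gronwall's inequality for the system $f_{j-1}'=r_jf_{j-1}+f_j$ along the path gives
\[
M(4)\le e^{C\Lambda}\max_j|f_j(a)|.
\]
Cauchy's estimate on the discs about $a$ of radii $\rho(1-j/m)$ gives $|f_j(a)|\le(m/\rho+\Lambda)^mM(2)$. Thus $M(4)\le e^DM(2)$ with $D=(NR)^C$. The two-constants theorem gives $M(2)\le M_0^\theta M(4)^{1-\theta}$ for an absolute $\theta\in(0,1)$. It follows that $M(4)\le e^{D/\theta}M_0$.

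The Taylor polynomial of $f$ of degree $\lceil CD\rceil$ is therefore within $M_0$ of $f$ in $C^1[0,1]$. Markov's inequality for this polynomial gives $|f'|\le CD^2M_0$ on $[0,1]$.

Finally, let $x$ be a point where the chosen coefficient has its largest modulus on $\overline\Omega$. Since $y$ was arbitrary, the coefficient keeps half of this modulus on $x+\tau(\Omega-x)$, where $\tau=1/(2CD^2)$. This set has normalized measure $\tau^d$, so $\norm\omega_\infty\le C\tau^{-d/2}\norm\omega_2$.
\end{proof}

\end{document}
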